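# A Sharp Information Inequality and Exact Optimal Designs under Exponential Errors, with Application to Weighing Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider the joint choice of a design and an estimator in a linear model with $q$ parameters, $N$ observations and independent exponential errors. For every design fixed in advance, the $q$ principal efficiencies of the Pitman estimator relative to least squares are shown to add up to at most $N$, with equality if and only if the design has exactly $q$ distinct points. This yields finite-sample minimax bounds under the *D*- and *G*-criteria, valid for all estimators on every compact design space. The bounds are attained precisely when $q$ divides $N$ and some classical *D*-optimal measure has $q$ support points. For large $N$ they are always sharp up to absolute constants. With $q$ fixed, they extend asymptotically to one-sided error densities that are smooth apart from a jump at the endpoint. For binary design points, replicated Hadamard designs, when they exist for the given $q$ and $N$, are the only *D*-, *A*- or *G*-optimal designs under exponential errors.

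## 1. Introduction

When the errors in a linear model are asymmetric, ordinary least squares (OLS) is inefficient, and a design chosen for OLS need not be the right one. Gao and Zhou (2014) therefore based the design problem on the second-order least squares (SLS) estimator of Wang and Leblanc (2008). Bose and Mukerjee (2014) developed the corresponding approximate theory and found optimal measures for binary design points. They also replaced these by measures with the same information matrix and smaller support. Zabolotnii (2026) considers polynomial estimators of higher order. In all this work the estimator is prescribed. It remains to ask which design is best when any estimator may be used.

The question matters most for one-sided errors. For centred exponential errors, SLS reduces the asymptotic variance of OLS by a factor of at most two. The best estimators, however, have variance of order $N^{-2}$ instead of $N^{-1}$, and there is no Fisher information on which to base a design. Estimation in such nonregular models was studied by Smith (1994), Hirano and Porter (2003) and Chernozhukov and Hong (2004). The efficient limiting risk is a functional of a Poisson process, with no closed form in general.

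The closest work on design is that of Lin, Martin and Yang (2019). They maximize a Hellinger information, which bounds the risk from below up to a constant. They leave open whether any estimator attains their bound, and whether *A*- and *D*-optimality are meaningful in nonregular models. For uniform errors, Yi and Neykov (2021) give minimax bounds that are also not exact.

Our main result, Theorem 1 in Section 2, is a sharp substitute for the Cramér–Rao inequality under exponential errors. It holds for every design and sample size, and its cases of equality are completely determined. From it we obtain designs that are exactly optimal over all designs and estimators, for instance in polynomial regression when $q$ divides $N$. Section 2 also gives converses up to absolute constants and an asymptotic extension to other densities with a jump. Section 3 treats binary design points, where reducing the support size turns out to be necessary for attaining the bounds.

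Throughout, the design is fixed before the data are seen. When the bounds are not attainable, the exact optimum is not determined here. All proofs appear in the appendix.

## 2. Exact theory

*2.1 The information inequality*

Let the design space $\Omega$ be a compact set of nonnull vectors spanning $\mathbb R^q$. A design is an $N\times q$ matrix $X$ with rows $x_i^T$, $x_i\in\Omega$. We observe

$$y_i=x_i^T\theta+e_i,\qquad 1\le i\le N,\tag{1}$$

where $\theta\in\mathbb R^q$ and, except in Section 2.3, the $e_i$ are independent exponential variables with known mean $\sigma$. Centring the errors gives an equivalent model. We take $X$ of rank $q$, since otherwise all four criteria below are infinite. Inequalities between vectors are coordinatewise, and $\succeq$ is the nonnegative definite ordering.

For any estimator $\hat\theta$ and any $W\succeq0$, let

$$R(W)=\sup_\theta E_\theta\{(\hat\theta-\theta)^TW(\hat\theta-\theta)\}.$$

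The *D*-, *A*-, *E*- and *G*-risks of $\hat\theta$ are, respectively,

$$\inf_{\det W=1}R(W)/q,\qquad R(I_q),\qquad \sup_{|a|=1}R(aa^T),\qquad \sup_{x\in\Omega}R(xx^T).$$

If $\hat\theta$ has a constant mean squared error matrix $M$, these equal $(\det M)^{1/q}$, $\operatorname{tr}M$, the largest eigenvalue of $M$, and $\max_{x\in\Omega}x^TMx$.

Write $s=\sum_i x_i$ and $P(y)=\{v\in\mathbb R^q:Xv\le y\}$. The Pitman estimator is

$$\delta(y)=\int_{P(y)}v\exp(s^Tv/\sigma)\,dv\Big/\int_{P(y)}\exp(s^Tv/\sigma)\,dv.\tag{2}$$

It is equivariant, that is, $\delta(y+Xv)=\delta(y)+v$. Let $C=C(X)$ be its covariance matrix, which does not involve $\theta$. The following facts are classical (cf. Girshick and Savage, 1951).

**Lemma 1**. *The estimator $\delta$ is unbiased and $C$ is positive definite. Moreover,*

(a) *every equivariant estimator has mean squared error matrix $\succeq C$;*

(b) *every estimator has $R(W)\ge\operatorname{tr}(WC)$ for all $W\succeq0$.*

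Thus a design that minimizes the appropriate function of $C(X)$ is, together with $\delta$, optimal over all designs and all estimators. This is what optimality means below.

The difficulty is that (2) is a weighted centroid of a random polyhedron. One case is easy. Call a design *saturated* if it has exactly $q$ distinct points $z_1,\dots,z_q$. Let $Z$ have rows $z_j^T$, let $z_j$ be replicated $r_j$ times, and let $y_j^{\min}$ be the smallest observation at $z_j$. Then

$$\delta=Z^{-1}\big(y_j^{\min}-\sigma/r_j\big)_{1\le j\le q},\qquad C=\sigma^2Z^{-1}\operatorname{diag}(r_j^{-2})(Z^{-1})^T.\tag{3}$$

For a general design, the key is to examine $\delta$ when one error sits at its endpoint.

**Lemma 2**. *Let $\sigma=1$. Let $e^{(i)}$ be the error vector with its $i$th coordinate replaced by $0$, and put $b_i=-E\,\delta(e^{(i)})$. Then*

(a) $\sum_{i=1}^N b_ix_i^T=I_q$;

(b) $b_ib_i^T\preceq E\{\delta(e^{(i)})\delta(e^{(i)})^T\}\preceq C$ *for every* $i$;

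(c) $s^TCs\le q$.

**Theorem 1**. *Under exponential errors, every design satisfies*

$$\sigma^2\operatorname{tr}\{C^{-1}(X^TX)^{-1}\}\le N.\tag{4}$$

*Equality holds if and only if the design is saturated.*

The covariance matrix of OLS is $\sigma^2(X^TX)^{-1}$. So the eigenvalues of $\sigma^2C^{-1}(X^TX)^{-1}$ are the principal efficiencies of $\delta$ relative to OLS, and (4) says that their total cannot exceed the number of observations. For a saturated design they are $r_1,\dots,r_q$.

The next result shows that the average standard error of the fitted values is of order $\sigma q/N$ for every design, however irregular.

**Theorem 2**. *Under exponential errors, every design satisfies*

$$q\sigma\le\sum_{i=1}^N(x_i^TCx_i)^{1/2}\le3\sqrt2\,q\sigma.$$

**Example 1**. Take $2r$ observations at each of $q$ linearly independent points $z_j$. By (3), $z_j^T\theta$ is estimated with variance $\sigma^2/(4r^2)$. Now take instead $r$ observations at each of $z_j$ and $-z_j$, which leaves $X^TX$ unchanged. Then $s=0$, and $z_j^T\delta$ is the midpoint of an interval, with variance $\sigma^2/(2r^2)$. Thus $C$ is doubled. In particular, $C$ is not a function of $X^TX$, and the constant $3\sqrt2$ in Theorem 2 cannot be reduced below $\sqrt2$. □

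*2.2 Optimal designs*

For a design measure $p$ on $\Omega$, let $G(p)=\int xx^T\,dp$. Let $G_*$ be the common value of $G(p)$ for the measures that are *D*-optimal under OLS. By Kiefer and Wolfowitz (1960), $G(p)=G_*$ if and only if $x^T\{G(p)\}^{-1}x\le q$ on $\Omega$.

**Theorem 3**. *Suppose the errors are exponential.*

(a) *Every design with $N$ observations satisfies*

$$(\det C)^{1/q}\ge\frac{\sigma^2q}{N^2(\det G_*)^{1/q}},\qquad \max_{x\in\Omega}x^TCx\ge\frac{\sigma^2q^2}{N^2}.\tag{5}$$

*Equality holds in either inequality, and then in both, if and only if the design is saturated, each of its points is replicated $N/q$ times, and $x^T(Z^TZ)^{-1}x\le1$ for all $x\in\Omega$.*

(b) *If $q$ divides $N$, then equal replication of $q$ points maximizing $|\det Z|$ attains the first bound within a factor $\exp(1)$.*

(c) *As $N\to\infty$ with $\Omega$ fixed,*

$$\limsup\ N^2\min_X\max_{x\in\Omega}x^TC(X)x\le18\,\sigma^2q^2.$$

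Parts (a) and (c) form a nonregular counterpart of the Kiefer–Wolfowitz theorem, with $(q/N)^2$ in place of $q/N$.

**Example 2**. Let $q$ divide $N$. For polynomial regression of degree $q-1\ge1$ on $[-1,1]$, the unique *D*-optimal measure under OLS is uniform on $\pm1$ and the zeros of the derivative of the Legendre polynomial of degree $q-1$ (Hoel, 1958). By Theorem 3(a), equal replication of these points is the unique *D*-optimal and the unique *G*-optimal design under exponential errors.

For trigonometric regression on the circle with $q=2k+1$ parameters, any $n\ge q$ equally spaced and equally weighted angles are *D*-optimal under OLS. Under exponential errors only $n=q$ remains optimal. □

**Example 3**. Let $\Omega$ consist of the nonnull vectors with elements $0,\pm1$, as for a chemical balance. Suppose $q$ divides $N$ and $Z$ is a Hadamard matrix of order $q$. Equal replication of its rows gives $C=(\sigma^2q/N^2)I_q$ and is *D*- and *G*-optimal. Since $C$ is a multiple of $I_q$, the design is also *A*- and *E*-optimal.

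The minimax total squared error is therefore exactly $\sigma^2q^2/N^2$. The Hellinger bound of Lin, Martin and Yang (2019) for this design is of order $\sigma^2(\min_{|a|=1}\sum_i|x_i^Ta|)^{-2}=\sigma^2q/N^2$, which is smaller by a factor $q$. □

*2.3 Other one-sided error distributions*

Now let the errors be independent with a density $f$ such that

$$f=0\text{ on }(-\infty,0),\quad f\text{ is absolutely continuous on }[0,\infty),\quad \int_0^\infty|f'|<\infty,\quad f(0)=1/\sigma>0.\tag{6}$$

This covers the half-normal, half-logistic, half-$t$ and Lomax distributions. Fix $\theta_0$. For a sequence of designs on $\Omega$ with $N\to\infty$, and estimators $\hat\theta_N$, put

$$R_\infty(W)=\lim_{\rho\to\infty}\limsup_{N\to\infty}\ N^2\sup_{|\theta-\theta_0|\le\rho/N}E_\theta\{(\hat\theta_N-\theta)^TW(\hat\theta_N-\theta)\}.$$

Let $\mathcal C$ be the closure of the set of matrices $N^2C(X)$, over designs of all sizes on $\Omega$, computed under exponential errors with mean $\sigma$.

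**Theorem 4**. *Let $\Omega$ be fixed and let $f$ satisfy* (6).

(a) *For any sequence of designs and estimators and any $\eta>0$, there is a $C_*\in\mathcal C$ such that $(1+\eta)R_\infty(W)\ge\operatorname{tr}(WC_*)$ for all $W\succeq0$.*

(b) *Suppose also that $f$ has finite variance. If the rows of a fixed nonsingular $Z$ are equally replicated, then $N^2$ times the mean squared error matrix of the estimator in* (3) *tends to $\sigma^2q^2(Z^TZ)^{-1}$, its value under exponential errors.*

By (a), the bounds (5), and likewise (8) and (9) below, hold after multiplication by $N^2$ for the risks computed from $R_\infty$. By (b), the designs that attain them remain asymptotically optimal for every $f$ of finite variance satisfying (6).

## 3. Binary design points

Let $\Omega$ consist of the nonnull binary vectors, as for a spring balance. Write $1_q$ for the vector of ones and $J_q=1_q1_q^T$.

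*3.1 Analytical results*

Let $q=2m-1\ge3$ be odd, and let $p_{\rm odd}$ be the uniform measure on the points with $m$ ones. Then $G(p_{\rm odd})=\{(q+1)/(4q)\}(I_q+J_q)$. For a point $x$ with $k$ ones,

$$x^T\{G(p_{\rm odd})\}^{-1}x=4qk(q+1-k)/(q+1)^2\le q,\tag{7}$$

so that $G_*=G(p_{\rm odd})$.

By a *Hadamard design* we mean the $q$ incidence vectors of the blocks of a symmetric balanced incomplete block design with $q$ symbols, block size $m$ and concurrence $m/2$. It exists if and only if a Hadamard matrix of order $q+1$ does.

**Theorem 5**. *Let $q\ge3$ be odd and let the errors be exponential. Every binary design with $N$ observations satisfies*

$$(\det C)^{1/q}\ge\frac{4\sigma^2q^2}{N^2(q+1)^{1+1/q}},\qquad \operatorname{tr}C\ge\frac{4\sigma^2q^4}{N^2(q+1)^2},\qquad \max_{x\in\Omega}x^TCx\ge\frac{\sigma^2q^2}{N^2}.\tag{8}$$

*Equality holds in any one of these, and then in all three, if and only if the design consists of $N/q$ copies of a Hadamard design.*

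The first and third bounds follow from Theorem 3. The second also needs Lemma 2(c) and the fact that the number of objects in a weighing is an integer.

*3.2 Unknown zero of the balance*

If the zero of the balance, or the endpoint of the errors, is unknown, the model becomes $y_i=\alpha+x_i^T\theta+e_i$ with a nuisance parameter $\alpha$. We now allow the empty weighing, so that $x_i\in\{0,1\}^q$. Section 2 applies to the points $(1,x_i^T)^T$. Let $C_\theta$ be the block of $C$ that corresponds to $\theta$.

Let $w$ be the smallest order, not less than $q+1$, of a Hadamard matrix. Normalize such a matrix to have a column of ones, and let $(h_{jk})$ be formed by $q$ of its other columns. Take $r$ observations at each of the $w$ points with coordinates $(1+h_{jk})/2$, and put

$$\tilde\theta_k=\frac2w\sum_{j=1}^w h_{jk}\,y_j^{\min},\qquad 1\le k\le q.$$

**Theorem 6**. *Consider the model with unknown $\alpha$ and exponential errors, for any $q\ge1$.*

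(a) *Every binary design with $N$ observations satisfies*

$$\lambda_{\max}(C_\theta)\ge q^{-1}\operatorname{tr}C_\theta\ge(\det C_\theta)^{1/q}\ge4\sigma^2(q+1)/N^2.\tag{9}$$

*Each of the three criteria attains the final bound if and only if the design has $q+1$ equally replicated points $x$ for which the vectors $(1,2x^T-1_q^T)$ form a Hadamard matrix.*

(b) *For $N=rw$, the estimator $\tilde\theta$ is unbiased with covariance matrix $(4\sigma^2w/N^2)I_q$. Its D-, A- and E-efficiencies among all designs and estimators are thus at least $(q+1)/w$.*

The ratio $(q+1)/w$ tends to 1 as $q\to\infty$, by Paley's construction and the prime number theorem for primes congruent to 3 modulo 4.

Like the SLS estimator, $\tilde\theta$ can be used without knowing the error distribution. For every $f$ of finite variance satisfying (6), it is unbiased, and $N^2$ times its covariance matrix tends to $4\sigma^2wI_q$, by the proof of Theorem 4(b). Hence, by Theorem 4(a), its efficiency bound holds asymptotically for all such $f$.

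*3.3 The role of the support size*

Bose and Mukerjee (2014) observed that a Hadamard design has the same SLS information matrix as $p_{\rm odd}$, and recommended it because it is easier to implement. Theorem 5 gives a statistical reason as well. When $q\ge7$ and a Hadamard design exists, a design with the proportions of $p_{\rm odd}$ has strictly larger *D*-, *A*- and *G*-risks under exponential errors, whatever estimator is used with it. The relative loss does not diminish as $N$ grows, because $N^2C$ depends only on the design measure; see (A.4).

In summary, under exponential errors, when a Hadamard matrix of order $q+1\ge4$ exists:

(a) If the zero is known and $q$ divides $N$, replicate a Hadamard design and use (3).

(b) If the zero is unknown and $q+1$ divides $N$, add the empty weighing to a Hadamard design, replicate equally and use $\tilde\theta$.

In each case the covariance matrix is that of OLS divided by the number of replications.

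## Appendix: Proofs

By rescaling, we take $\sigma=1$. Lemmas 1 and 2, Theorems 1 and 2, and the two auxiliary lemmas apply to any matrix $X$ of rank $q$ with nonnull rows.

Let $\mathcal D$ be the open set of $y$ such that $Xv<y$ for some $v$. It contains every $y\ge0$ with at most one zero coordinate. Let $A(y)$ be the denominator in (2). For $v\in P(y)$,

$$s^Tv=1_N^Ty-\|y-Xv\|_1.\tag{A.1}$$

Hence the integrals in (2) converge, and $\delta$ is continuous on $\mathcal D$ by dominated convergence.

***Proof of Lemma 1.*** Write $e=Xu+\hat e$, where $u=(X^TX)^{-1}X^Te$. Given $\hat e$, the density of $u$ is proportional to $\exp(-s^Tu)$ on $-P(\hat e)$. So $E(u\mid\hat e)=-\delta(\hat e)$ and $\delta(e)=u-E(u\mid\hat e)$. Thus $\delta$ is unbiased, and

$$C=E\{\operatorname{Cov}(u\mid\hat e)\}\tag{A.2}$$

is positive definite. The error of any equivariant estimator is $u$ plus a function of $\hat e$, which gives (a).

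For (b), use the prior $\theta=\rho\vartheta$, with $\vartheta$ uniform on $Q=(-1,1)^q$. The data are equivalent to $(\theta+u,\hat e)$. The posterior covariance of $\theta$ is the covariance of the law of $u$ given $\hat e$, restricted to the cube $u+\rho(\vartheta-Q)$. These cubes increase to $\mathbb R^q$ as $\rho\to\infty$. By Fatou's lemma and (A.2), the Bayes risks have lower limit at least $\operatorname{tr}(WC)$. Each of them is at most $R(W)$. □

***Proof of Lemma 2.*** We first bound $\delta$. Let $y\in\mathcal D$ with $y\ge0$. Since $P(y)$ is convex and contains $0$, the quantity

$$\int_{cP(y)}\exp(s^Tv)\,dv=c^q\int_{P(y)}\exp(cs^Tv)\,dv$$

is nondecreasing in $c>0$. Differentiation at $c=1$ gives $q+s^T\delta(y)\ge0$. As $\delta(y)\in P(y)$, (A.1) yields $\|y-X\delta(y)\|_1\le1_N^Ty+q$. Hence

$$|\delta(y)|\le K_X(1+1_N^Ty)\tag{A.3}$$

for a constant $K_X$. By continuity and dominated convergence, the first two moments of $\delta(e)$ given $e_i\le c$ therefore tend to those of $\delta(e^{(i)})$ as $c\downarrow0$.

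(a) Let $v\in\mathbb R^N$, $v\ge0$. The law of $e+cv$ is that of $e$ given $e\ge cv$. Since $E\delta(e)=0$,

$$E\,\delta(e+cv)=-\exp(c1_N^Tv)\,E\big[\delta(e);\ e_i<cv_i\text{ for some }i\big].$$

By (A.3), the overlaps of the events $\{e_i<cv_i\}$ contribute $O(c^2)$. Also $E[\delta(e);\,e_i<cv_i]=-cv_ib_i+o(c)$. Thus

$$E\,\delta(e+cv)=c\sum_iv_ib_i+o(c).$$

For $a\in\mathbb R^q$, write $Xa=v'-v''$ with $v',v''\ge0$. By equivariance, $\delta(e+cv')-\delta(e+cv'')=ca$. Taking expectations and letting $c\downarrow0$, we get $\sum_ib_ix_i^Ta=a$.

(b) Consider the estimator that adds $c>0$ to $y_i$ and then applies $\delta$. It is equivariant. By lack of memory, its mean squared error matrix is $E\{\delta(e)\delta(e)^T\mid e_i>c\}$, and by Lemma 1(a) this is $\succeq C$.

But $C$ is a weighted average of this matrix and $E\{\delta(e)\delta(e)^T\mid e_i\le c\}$. The latter is therefore $\preceq C$. Letting $c\downarrow0$ gives the second inequality in (b). The first holds because a covariance matrix is nonnegative definite.

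(c) If a random vector $V$ in $\mathbb R^q$ has a log-concave density $\pi$, then $\operatorname{Var}\{\log\pi(V)\}\le q$. This result is due to Nguyen and to Wang; see Fradelizi, Madiman and Wang (2016, Theorem 2.3). Applied to the law of $u$ given $\hat e$, it gives $\operatorname{Var}(s^Tu\mid\hat e)\le q$. Now use (A.2). □

***Proof of Theorem 1.*** Let $B$ have rows $b_i^T$, and let $B_0=X(X^TX)^{-1}$. By Lemma 2(a), $B^TX=I_q$, so

$$B^TB=(X^TX)^{-1}+(B-B_0)^T(B-B_0).$$

By Lemma 2(b), $b_i^TC^{-1}b_i\le1$. Hence

$$\operatorname{tr}\{C^{-1}(X^TX)^{-1}\}\le\operatorname{tr}(C^{-1}B^TB)=\sum_ib_i^TC^{-1}b_i\le N.$$

For a saturated design, (3) shows that the left side equals $\sum_jr_j=N$.

Conversely, suppose equality holds. Then $B=B_0$ and $b_i^TC^{-1}b_i=1$ for all $i$. Put $a_i=C^{-1}b_i$, and let $F_i$ be the set of $y$ with $y_i=0$ and all other coordinates positive. The variable $a_i^T\delta(e^{(i)})$ has mean $-1$ and, by Lemma 2(b), second moment at most $1$. So it equals $-1$ almost surely, and by continuity $a_i^T\delta=-1$ throughout $F_i$.

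If $y\in F_i$ and $x_i^Tv=0$ with $v$ small, then $y+Xv\in F_i$, and equivariance gives $a_i^Tv=0$. Hence $a_i=x_i/d_i$ for a scalar $d_i$, and $x_i^T\delta=-d_i$ on $F_i$. From $B=B_0$ and $a_i^Tb_i=1$,

$$C^{-1}(X^TX)^{-1}x_i=x_i/d_i,\qquad d_i=x_i^T(X^TX)^{-1}x_i.$$

If $x_j=cx_i$ with $c>0$, the first relation gives $d_j=d_i$ and the second gives $d_j=c^2d_i$, so $c=1$. Thus distinct design points have distinct directions $x_i/|x_i|$.

Let $\mathcal I$ index one copy of each distinct point. Take $y_j=|x_j|+1$ for $j\notin\mathcal I$, and let each $y_i$, $i\in\mathcal I$, vary in a small interval around $|x_i|$. For $i\in\mathcal I$ put $v_i=y_ix_i/|x_i|^2$. Because the directions are distinct, $y-Xv_i\in F_i$. By equivariance,

$$x_i^T\delta(y)=y_i-d_i\qquad\text{for all }i\in\mathcal I.$$

The right sides fill an open subset of $\mathbb R^{|\mathcal I|}$, while the left sides lie in a subspace of dimension $q$. Hence $|\mathcal I|=q$. □

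Two more lemmas are needed for the upper bounds. Let $u'$ be a conditionally independent copy of $u$ given $\hat e$.

**Lemma A.1**. *For every $x\in\mathbb R^q$, $x^TCx\le\frac92\{E|x^T(u-u')|\}^2$.*

*Proof.* Take $x\ne0$, and put $U=x^Tu$, $U'=x^Tu'$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $(U,\hat e)$ has a density $\exp(-\psi)$ with $\psi$ convex. Let $Y$ be $\psi(U,\hat e)$ plus an independent standard exponential variable. Then $(U,\hat e,Y)$ has density $\exp(-Y)$ on the convex set $\{\psi\le Y\}$.

Given $(\hat e,Y)$, the variable $U$ is uniform on an interval. Its length $L$ is a concave function on the projection $\mathcal K$ of this convex set. By Prékopa's theorem,

$$\Lambda(c)=\int_{\mathcal K}\mathbf 1\{L>c\}\exp(-Y)\,d\hat e\,dY,\qquad c>0,$$

is log-concave. Since $(\hat e,Y)$ has density $L\exp(-Y)$, the function $\Lambda$ is a probability density with first two moments $E(L)/2$ and $E(L^2)/3$. For a log-concave density on $(0,\infty)$, the second moment is at most twice the squared mean (Karlin, Proschan and Barlow, 1961). Thus $E(L^2)\le\frac32(EL)^2$.

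For fixed $\hat e$ the intervals are nested, so their closures have a common point. The mean squared distance of a uniform variable from any point of its interval is at most $L^2/3$. Hence, by (A.2),

$$x^TCx\le E(L^2)/3\le(EL)^2/2.$$

Finally, let $V_1,V_2$ be independent and uniform on intervals of lengths $L_1,L_2$, with distribution functions $\Phi_1,\Phi_2$. Then

$$E|V_1-V_2|-(L_1+L_2)/6=\int(\Phi_1-\Phi_2)^2\ge0.$$

Applying this conditionally to $U$ and $U'$ gives $E|U-U'|\ge E(L)/3$, and the lemma follows. □

Define $h(X)=E\log A(e)$. This is the expected posterior entropy, the design criterion of Lindley (1956). It is finite. Indeed, by (A.1), $\log A(e)\le2\cdot1_N^Te+\text{constant}$, and $P(e)$ contains the ball about $0$ of radius $\min(1,\min_ie_i)/\max_i|x_i|$.

Two rows $c_1z^T$ and $c_2z^T$, with $c_1,c_2>0$, can be merged into the row $(c_1+c_2)z^T$ without changing $C$ or $h$. The reason is that $(c_1+c_2)\min(e_1/c_1,e_2/c_2)$ is again standard exponential. Let $X_p$ have the rows $p_jz_j^T$, where $p$ assigns masses $p_j>0$ to points $z_j$. By merging and a change of variables,

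$$h(cX)=h(X)-q\log c,\qquad C(cX)=c^{-2}C(X),\qquad N^2C(X)=C(X_p),\tag{A.4}$$

where in the last identity $X$ is a design with $N$ observations and proportions $p$.

**Lemma A.2**. *Let $X_\eta$ be $X$ augmented by rows $\eta\tilde x_1^T,\dots,\eta\tilde x_l^T$, where the $\tilde x_k$ are nonnull. Then*

$$\liminf_{\eta\downarrow0}\frac{h(X)-h(X_\eta)}{\eta}\ge\frac1{3\sqrt2}\sum_k\{\tilde x_k^TC(X)\tilde x_k\}^{1/2}.$$

*Proof.* Let $\pi$ be the probability measure with density $\exp(s^Tv)/A(e)$ on $P(e)$. It is the law of $u-u'$ given $e$. Let $\pi_\eta,A_\eta,\delta_\eta$ be the corresponding objects for $X_\eta$, with additional errors $\tilde e_k$. The Kullback–Leibler divergence of $\pi_\eta$ from $\pi$ is

$$\eta\sum_k\tilde x_k^T\delta_\eta+\log A-\log A_\eta.$$

Its expectation is $h(X)-h(X_\eta)$, because $E\delta_\eta=0$.

Now $\pi_\eta$ is supported on $S=\{v:\eta\tilde x_k^Tv\le\tilde e_k\text{ for all }k\}$. So the divergence is at least $-\log\pi(S)\ge1-\pi(S)$. Averaging first over the $\tilde e_k$, we get

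$$h(X)-h(X_\eta)\ge E\Big[1-\exp\Big\{-\eta\sum_k\big(\tilde x_k^T(u-u')\big)_+\Big\}\Big].$$

Since $u-u'$ is symmetric, the right side divided by $\eta$ tends to $\frac12\sum_kE|\tilde x_k^T(u-u')|$. Now apply Lemma A.1. □

***Proof of Theorem 2.*** By Lemma 2(a) and (b), $q=\sum_ix_i^Tb_i\le\sum_i(x_i^TCx_i)^{1/2}$. For the upper bound, take $\tilde x_i=x_i$, $1\le i\le N$, in Lemma A.2. After merging, $X_\eta$ is $(1+\eta)X$. So $h(X)-h(X_\eta)=q\log(1+\eta)$, and the bound follows. □

***Proof of Theorem 3.*** (a) Put $G=X^TX/N$, and let $\lambda_1,\dots,\lambda_q>0$ be the eigenvalues of $C^{-1}(X^TX)^{-1}$. Then

$$\det C=\frac1{N^q\det G\,\prod_j\lambda_j},\qquad \max_{x\in\Omega}x^TCx\ge\operatorname{tr}(CG)=\frac1N\sum_j\lambda_j^{-1}.$$

Since $\sum_j\lambda_j\le N$ and $\det G\le\det G_*$, the inequalities between means give (5).

Equality in either bound forces $\lambda_j=N/q$ for all $j$. By Theorem 1 the design is then saturated, and by (3) each $r_j$ equals $N/q$. For such a design, $G=Z^TZ/q$ and $C=qG^{-1}/N^2$. So the first bound is attained if and only if $\det G=\det G_*$, and the second if and only if $x^TG^{-1}x\le q$ on $\Omega$. These conditions are equivalent by the Kiefer–Wolfowitz theorem.

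(b) We use the sampling argument of Nikolov (2015). If the rows of $Z$ are drawn independently from a *D*-optimal measure, then $E(\det Z)^2=q!\det G_*$ by the Cauchy–Binet formula. The maximizing $Z$ therefore has

$$\det(Z^TZ/q)\ge(q!/q^q)\det G_*\ge\exp(-q)\det G_*.$$

Now use $C=qG^{-1}/N^2$.

(c) First let $\Omega=\{z_1,\dots,z_n\}$ be finite. For a design measure $p$,

$$h(X_p)=E\log\int\exp\Big(\sum_jp_jz_j^Tv\Big)\prod_{j=1}^n\mathbf 1\{p_jz_j^Tv<e_j\}\,dv,$$

with value $+\infty$ if the support of $p$ does not span $\mathbb R^q$. The integrand is at least $\exp(-1)$ on the open ball about $0$ of radius $\min(1,\min_je_j)/\max_j|z_j|$. So the logarithm has an integrable lower bound free of $p$. Two applications of Fatou's lemma show that $h(X_p)$ is lower semicontinuous in $p$. Let $p$ minimize it.

Augment $X_p$ by the row $\eta z^T$, where $z\in\Omega$. After merging, the result is $(1+\eta)X_{p'}$ for a design measure $p'$. By (A.4) and minimality, $h$ has decreased by at most $q\log(1+\eta)$. Lemma A.2 now gives $z^TC(X_p)z\le18q^2$ for all $z\in\Omega$.

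For $N>n$, choose integer replications $r_j\ge(N-n)p_j$ with total $N$. Adding rows cannot increase $C$, by Lemma 1(a). So this design has $C\preceq C(X_p)/(N-n)^2$, which proves (c) for finite $\Omega$.

For compact $\Omega$ and any $\eta>0$, there is a finite $\Omega'\subset\Omega$ with $\Omega\subset(1+\eta)\operatorname{conv}(\pm\Omega')$. Apply the finite case to $\Omega'$ and let $\eta\downarrow0$. □

***Proof of Theorem 4.*** Take $\theta_0=0$.

(a) We first compare the two experiments, in a way that is standard for boundary models (cf. Meister and Reiß, 2013). As $c\downarrow0$,

$$\int_0^\infty\{\sqrt{f(z+c)}-\sqrt{f(z)}\}^2\,dz=o(c).\tag{A.5}$$

To see this, write the integrand as $|f(z+c)-f(z)|\,\omega_c(z)$, where $0\le\omega_c\le1$ and $\omega_c(z)\to0$ whenever $f(z)>0$. The difference quotients of $f$ converge to $f'$ in $L^1$, and $f'=0$ almost everywhere on $\{f=0\}$. So (A.5) follows by dominated convergence.

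Let $F$ be the distribution function of $f$. Put $\varphi(y)=F^{-1}(1-\exp(-y))$ for $y>0$, and $\varphi(y)=y$ otherwise. Then $\varphi(a)=a+o(a)$ as $a\to0$. Let $f_a$ be the density of $\varphi(a+\xi)$, with $\xi$ standard exponential.

* If $a\ge0$, then $f_a(z)=\exp(a)f(z)\mathbf 1\{z>\varphi(a)\}$.
* If $a<0$, then $f_a(z)$ equals $\exp(a-z)$ on $(a,0)$ and $\exp(a)f(z)$ on $(0,\infty)$.

The squared Hellinger distance between $f_a$ and $f(\cdot-a)$ is $o(|a|)$. To the right of $\max\{0,a,\varphi(a)\}$ this follows from (A.5). To the left of that point, if $a>0$, both densities are bounded and vanish outside an interval of length $o(a)$. If $a<0$, both vanish below $a$ and tend to 1 uniformly on $(a,0)$.

Now put $a=x_i^T\theta$ and add over $i$. It follows that the law of $(\varphi(y_1),\dots,\varphi(y_N))$ under exponential errors is within $o(1)$ in total variation of the law of $y$ under $f$. This holds uniformly over designs on $\Omega$ and over $|\theta|\le\rho/N$, for each fixed $\rho$.

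Next we choose a prior whose Bayes risk is the risk of a slightly larger design. Fix a nonsingular $Z$ with rows from $\Omega$, and define $\kappa>0$ by $(1+q\kappa)^2=1+\eta$. Let $X_N^+$ be the given design $X_N$ augmented by $k=\lceil\kappa N\rceil$ copies of $Z$. Its Pitman estimator $\delta^+$ uses the added observations only through their $q$ minima. Let $\zeta$ be the vector of the corresponding minimum errors, and put $\vartheta=-Z^{-1}\zeta$. By equivariance,

$$\delta^+(e,\zeta)=\delta^+(X_N\vartheta+e,\,0)-\vartheta.$$

The density of $\vartheta$ is proportional to $\exp(k1_q^TZ\vartheta)$ on $\{Z\vartheta\le0\}$. So, by (2), $\delta^+(y,0)$ is the posterior mean for the design $X_N$ under this prior and exponential errors. The Bayes risk is therefore $\operatorname{tr}\{WC(X_N^+)\}$. The variables $|N\vartheta|^2$ are uniformly integrable, and in particular $N^2C(X_N^+)$ is bounded.

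Given $\hat\theta_N$ and $W$, project $NW^{1/2}\hat\theta_N$ onto the compact convex set $\{W^{1/2}v:|v|\le\rho\}$. Apply the resulting rule to $(\varphi(y_i))$ in the exponential model, as an estimator of $NW^{1/2}\theta$. For $|N\theta|\le\rho$, its loss is bounded and projection has not increased it. So its risk is at most $N^2$ times the risk of $\hat\theta_N$ under $f$, plus $o(1)$. For $|N\theta|>\rho$, its loss is at most $4\|W\|\,|N\theta|^2$.

Integrate over the prior, let $N\to\infty$ and then let $\rho\to\infty$. This gives

$$\limsup_N N^2\operatorname{tr}\{WC(X_N^+)\}\le R_\infty(W).$$

Any limit point $C_*$ of $(N+qk)^2C(X_N^+)$ has the required property.

(b) Let $\xi_r$ be the minimum of $r$ errors. Then $\Pr(r\xi_r>z)=\{1-F(z/r)\}^r\to\exp(-z)$. Choose $z_0>0$ such that $F(z)\ge z/2$ on $[0,z_0]$. For $z\le rz_0$ the probability is at most $\exp(-z/2)$. Also,

$$\int_{rz_0}^\infty2z\Pr(r\xi_r>z)\,dz\le r^2\{1-F(z_0)\}^{r-1}E(e_1^2)\to0.$$

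Hence the first two moments of $r\xi_r$ tend to those of a standard exponential variable. Part (b) follows from (3), since the $q$ minima are independent. □

***Proof of Theorem 5.*** The first and third bounds are (5) with $G_*=G(p_{\rm odd})$. By Theorem 3(a), equality in either means $N/q$ copies of a binary $Z$ with $Z^TZ=qG_*=\frac m2(I_q+J_q)$. Each row $z^T$ of such a $Z$ has $z^TG_*^{-1}z=q$, and hence $m$ ones by (7). So these $Z$ are exactly the Hadamard designs. For them, (3) also gives equality in the second bound.

It remains to prove the second bound and the necessity of the stated condition for equality in it. Let $x_i$ have $k_i=m+j_i$ ones. With a bar denoting the average over $i$, put

$$\mu=\bar k,\qquad \nu=\overline{k^2},\qquad \gamma=\mu^2/\nu,\qquad \Delta=\overline{j(j+1)},\qquad \tau=\frac{\overline{k(q-k)}}{m(m-1)}=1-\frac{\Delta}{m(m-1)}.$$

Since the $j_i$ are integers, $\Delta\ge0$.

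Let $G=X^TX/N$, $K=(N^2C)^{-1}$ and $\iota=1_q/\sqrt q$, so that $\iota^Ts=N\mu/\sqrt q$. Theorem 1, and Lemma 2(c) with the Cauchy–Schwarz inequality, give

$$\operatorname{tr}(KG^{-1})\le1,\qquad \iota^TK\iota\ge\mu^2/q^2.\tag{A.6}$$

In an orthonormal basis whose last vector is $\iota$, write

$$G=\begin{pmatrix}G_0&\beta\\ \beta^T&\lambda\end{pmatrix},\qquad G_1=G_0-\frac{\beta\beta^T}{\lambda},\qquad L=\begin{pmatrix}G_1^{-1/2}&0\\ -\beta^TG_1^{-1/2}/\lambda&\{(q+1)\lambda\}^{-1/2}\end{pmatrix}.$$

Here $\lambda=\nu/q$ and $\operatorname{tr}G_0=\tau(q^2-1)/(4q)$. The partitioned inverse formula gives $LL^T=G^{-1}-q\,\iota\iota^T/\{(q+1)\lambda\}$. So, by (A.6),

$$\operatorname{tr}(L^TKL)\le1-\gamma/(q+1).$$

Also $\operatorname{tr}G_1^{-1/2}\ge(q-1)^{3/2}(\operatorname{tr}G_0)^{-1/2}$, with equality only if $\beta=0$ and $G_0$ is a multiple of the identity. Hence

$$\operatorname{tr}L\ge\{q/(q+1)\}^{1/2}\,\Xi,\qquad\text{where}\quad\Xi=2(q-1)\tau^{-1/2}+\nu^{-1/2}.$$

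By the Cauchy–Schwarz inequality,

$$N^2\operatorname{tr}C=\operatorname{tr}K^{-1}\ge\frac{(\operatorname{tr}L)^2}{\operatorname{tr}(L^TKL)}\ge\frac{\Xi^2}{1+(1-\gamma)/q}.\tag{A.7}$$

Bound $\tau^{-1/2}$ and $\nu^{-1/2}$ below by their tangents at $\tau=1$ and $\nu=m^2$. Using $m^2-\nu=q\overline{j^2}-2m\Delta$ and $2(q-1)+1/m=q^2/m$, we get

$$\Xi\ge2(q-1)+\frac{2\Delta}m+\frac1m+\frac{m^2-\nu}{2m^3}=\frac{q^2}m+\frac{q\Delta}{m^2}+\frac{q\,\overline{j^2}}{2m^3}.$$

Moreover, $1-\gamma=\min_c\overline{(1-ck)^2}\le\overline{j^2}/m^2$. Therefore

$$\Xi\ge\frac{q^2}m\Big(1+\frac{1-\gamma}{2q}\Big)\ge\frac{q^2}m\Big(1+\frac{1-\gamma}q\Big)^{1/2}.$$

With (A.7), this gives $N^2\operatorname{tr}C\ge q^4/m^2$, which is the second bound in (8).

Suppose equality holds. Then $\gamma=1$ and $\overline{j^2}=0$, so every $k_i$ equals $m$. Also $\beta=0$ and $G_0$ is a multiple of the identity, so $G=G_*$. Equality must hold in Theorem 1 as well, so the design is saturated. A point $z$ replicated $r$ times in a saturated design has $z^TG^{-1}z=N/r$, and by (7) this equals $q$. Thus the replications are equal and $Z^TZ=qG_*$, as required. □

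***Proof of Theorem 6.*** (b) We have $\sum_jh_{jk}=0$, and $\sum_jh_{jk}(1+h_{jl})/2$ equals $w/2$ if $k=l$ and $0$ otherwise. So $\tilde\theta_k-\theta_k=(2/w)\sum_jh_{jk}\zeta_j$, where the minimum errors $\zeta_j$ are independent and identically distributed with variance $r^{-2}$. Hence $\tilde\theta$ is unbiased with covariance matrix $4I_q/(wr^2)=4wI_q/N^2$. The efficiency statement follows from (a).

(a) Let $\bar x$ be the mean design point and $S=\sum_i(x_i-\bar x)(x_i-\bar x)^T$. Replace $\alpha$ by $\alpha+\bar x^T\theta$, and index this parameter by $0$. The model has $q+1$ parameters, with $X^TX=\operatorname{diag}(N,S)$ and $s=(N,0,\dots,0)^T$. By Lemma 2(c), $C_{00}\le(q+1)/N^2$.

The diagonal blocks of $C^{-1}$ are at least $C_{00}^{-1}$ and $C_\theta^{-1}$. So Theorem 1 gives

$$\operatorname{tr}(C_\theta^{-1}S^{-1})\le N-\frac1{NC_{00}}\le\frac{Nq}{q+1}.$$

Since the points are binary, $(\det S)^{1/q}\le q^{-1}\operatorname{tr}S\le N/4$. By the arithmetic–geometric mean inequality,

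$$(\det C_\theta)^{1/q}\ge\frac{q+1}{N(\det S)^{1/q}}\ge\frac{4(q+1)}{N^2}.$$

The other inequalities in (9) hold for every positive definite matrix.

If any of the criteria attains the final bound, then so does the determinant. This forces $S=(N/4)I_q$, and hence $\bar x=\frac12 1_q$. It also forces equality in Theorem 1, so there are $q+1$ distinct points, with replications $r_j$, say. The square matrix $\Gamma$ with rows $(1,2x^T-1_q^T)$, one for each of these points, then satisfies $\Gamma^T\operatorname{diag}(r_j)\Gamma=NI_{q+1}$. Thus $\Gamma\Gamma^T=N\operatorname{diag}(r_j^{-1})$. So $\Gamma$ is a Hadamard matrix and each $r_j$ equals $N/(q+1)$.

Conversely, for such a design, the computation in (b) with $w=q+1$ and Lemma 1(b) give $C_\theta\preceq4(q+1)I_q/N^2$. Hence equality holds throughout (9). □
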